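# On Averaged Bregman Projections, Total Convexity and the Hilbertian Structure of Banach Spaces

Claude

*Autonomous unpublished manuscript*

The outer Bregman projection algorithm for convex feasibility problems averages Bregman projections in the primal space. Its known convergence proofs require the Bregman distance to be convex in its second variable. We replace this requirement by a weaker one: mixing two points with a common third point should not increase their Bregman distance. For essentially smooth, strictly convex kernels with an interior point of total convexity on separable reflexive spaces, and problems with an interior solution, this makes the iterates bounded and their weak accumulation points feasible. The condition becomes necessary when a slack variable or a second copy of the kernel is added, and it holds for the Burg entropy and for hyperbolic barriers. By contrast, on a space which is not isomorphic to a Hilbert space, every differentiable strictly convex kernel with an interior point of total convexity makes the algorithm stall at an infeasible point of some consistent pair of linear inequalities. For powers of a smooth strictly convex norm we determine exactly which solutions exclude such stalling.

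Keywords: Total convexity, Bregman projection, outer Bregman projection algorithm, separate convexity, logarithmic barrier, characterization of Hilbert spaces

Mathematics Subject Classification: Primary: 90C25, 46C15, Secondary: 26B25, 46N10, 90C48

## 1. Introduction

This paper asks when Bregman projections can be averaged. In a Hilbert space one can solve a system of convex inequalities by repeatedly projecting the current point onto half-spaces containing the constraint sets and taking the mean of the projections. Replacing the squared distance by the Bregman distance $D_f$ of a convex kernel $f$ gives the *outer Bregman projection method* (OBPM).

Means of entropic projections were studied by Butnariu, Censor and Reich [4], and the approach was carried to Banach spaces in [5] and [6]. The OBPM is due to Butnariu and Resmerita [8]. Butnariu, Iusem and Zălinescu [7, Theorem 4.4] proved its convergence for $f=\|\cdot\|^r$ in separable, smooth, uniformly convex spaces, provided that $D_f(x^*,\cdot)$ is convex for some solution $x^*$. Convexity in the second variable, investigated by Bauschke and Borwein [2], underlies all the convergence proofs for such means that we know. Other methods avoid it by averaging in the dual space [9], [14], or by using one randomly chosen projection at a time [11]. Wang and Bauschke [16] represent primal means of Bregman proximal mappings as proximal mappings of functions which need not be convex. The following questions do not seem to have been considered:

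1) Which property of $f$ really makes the OBPM converge?

2) On which Banach spaces is there a totally convex $f$ for which the OBPM solves every consistent problem?

3) For $f=\|\cdot\|^r$, which points $x^*$ satisfy the hypothesis of [7], and can that hypothesis be dropped?

Section 2 fixes the terminology and describes an obstruction to convergence. Throughout, the constraints are bounded on bounded sets, and kernels are strictly convex and Gâteaux differentiable on the interior $U$ of their domain.

Question 1) is treated in Section 3. The relevant property is the *mixing inequality*

$$D_f\big((1-\theta)y+\theta a,\,(1-\theta)y+\theta b\big)\le D_f(a,b),\qquad a,b,y\in U,\ \theta\in(0,1). \tag{M}$$

Consider essentially smooth kernels on separable reflexive spaces which are totally convex at a point of $U$, and problems with a solution in $U$. Then (M) ensures that the iterates are bounded and that their weak accumulation points are solutions. It is also necessary for the same conclusion with the kernel $f(x)+\frac12t^2$, or with $f(x_1)+f(x_2)$. This gives exact criteria for separable, spectral and logarithmically homogeneous kernels in finite dimension. The method works, for instance, with $-\sum\log x_i$ and $-\log\det$, although for these kernels $D_f(y,\cdot)$ is not convex for any $y$.

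Questions 2) and 3) are answered in Section 4. Corollary 4.3 of [7] shows that the existence of a sequentially consistent kernel forces reflexivity. We show that if the OBPM works for some kernel with a point of total convexity in $U$, then the space is isomorphic to a Hilbert space. For powers of a smooth strictly convex norm in dimension at least two, the hypothesis of [7] is necessary if all problems with the solution $x^*$ are to be solved. When $x^*\ne0$ it forces $r=2$. In particular, case (iii) of [7, Theorem 4.4], on nonnegative solutions in $L^p$, is not valid as stated for $p<2$.

## 2. Averaged Projections and Traps

**2.1.** Let $X$ be a real Banach space, and let $B(x,R)$ denote its closed balls. A *kernel* is a lower semicontinuous convex function $f:X\to(-\infty,+\infty]$ which is strictly convex and Gâteaux differentiable on the nonempty set $U:=\operatorname{Int}(\operatorname{dom} f)$. Recall that $f$ is then locally Lipschitz on $U$, and that $f'$ is locally bounded and norm-to-weak\* continuous there. The kernel is *essentially smooth* if $\partial f(x)=\emptyset$ for $x\notin U$.

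For $x\in U$ put $D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle$. For $x,z\in U$ we have the three point identity

$$D_f(y,x)=D_f(y,z)+D_f(z,x)+\langle f'(z)-f'(x),y-z\rangle. \tag{1}$$

As in [5], $f$ is *totally convex at* $x\in U$ if $\nu_f(x,t):=\inf\{D_f(y,x):\|y-x\|=t\}$ is positive for all $t>0$. By convexity,

$$D_f(y,x)\ge t^{-1}\|y-x\|\,\nu_f(x,t)\quad\text{whenever }\|y-x\|\ge t>0. \tag{2}$$

In finite dimension every kernel is totally convex at every point of $U$.

**2.2.** Let $(\Omega,\mathcal A,\rho)$ be a complete probability space. Let $g:\Omega\times X\to\mathbb R$ be measurable in the first variable, and let each $g(\omega,\cdot)$ be convex and bounded on bounded sets. We look for $x$ such that

$$g(\omega,x)\le0\quad\text{for almost all }\omega. \tag{3}$$

Given $x^k\in U$, the OBPM takes a measurable selection $\Gamma_k(\omega)\in\partial g(\omega,\cdot)(x^k)$, which exists when $X$ is separable and reflexive, and sets

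$$\begin{aligned}
z_k(\omega)&=\arg\min\{D_f(u,x^k): g(\omega,x^k)+\langle\Gamma_k(\omega),u-x^k\rangle\le0\},\\
x^{k+1}&=\int_\Omega z_k\,d\rho .
\end{aligned}\tag{4}$$

For $f=\|\cdot\|^r$ this is the procedure of [7, Subsection 4.4]. We call $f$ *reliable* if the following holds for every problem (3) with a solution in $U$, every $x^0\in U$ and all selections $\Gamma_k$: the sequence (4) is well defined and bounded, and each of its weak accumulation points solves (3).

**2.3.** For $y\in U$ and $x\pm h\in U$ put

$$A_\pm(x,h,y)=\langle f'(x\pm h)-f'(x),\,y-(x\pm h)\rangle .$$

We call $(x,h,y)$ a *trap* of $f$ if both $A_+$ and $A_-$ are positive. A set *contains* the trap if it contains $x$, $x\pm h$ and $y$. A trap of the restriction of $f$ to a subspace meeting $U$ is also a trap of $f$.

The continuous functions

$$\Phi_y(z):=\langle f'(z),z-y\rangle=D_f(y,z)+f(z)-f(y),\qquad z\in U, \tag{5}$$

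satisfy

$$A_++A_-=2\Phi_y(x)-\Phi_y(x+h)-\Phi_y(x-h). \tag{6}$$

Hence there is no trap $(x,h,y)$ when $\Phi_y$ is convex.

**Lemma.** *If $(x,h,y)$ is a trap, then the affine functions*

$$g_\pm(u)=\langle f'(x)-f'(x\pm h),\,u-(x\pm h)\rangle$$

*are negative at $y$ and positive at $x$. The OBPM for the system $g_\pm\le0$, with equal weights and $x^0=x$, is constant. In particular, $f$ is not reliable.*

**Proof.** We have $g_\pm(y)=-A_\pm<0$, and $g_\pm(x)>0$ by strict convexity. By (1),

$$D_f(u,x)=D_f(u,x\pm h)+D_f(x\pm h,x)-g_\pm(u).$$

Thus $x\pm h$ is the unique minimizer of $D_f(\cdot,x)$ on $\{g_\pm\le0\}$. The mean of these two points is $x$. □

Exact projections do not help. By (1), the Bregman projections of $x'$ onto the two segments $[x\pm h,y]$ are $x\pm h$ whenever both numbers $\langle f'(x\pm h)-f'(x'),y-(x\pm h)\rangle$ are positive. Averaging these projections therefore sends a whole neighborhood of $x$ to the infeasible point $x$.

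**2.4.** A trap may also attract the OBPM itself. Let $f(u)=|u_1|^{3/2}+|u_2|^{3/2}$ on $\mathbb R^2$, and consider

$$-2u_1+u_2+47\le0,\qquad u_1-2u_2+47\le0. \tag{7}$$

This system has the positive solution $y=(48,48)$. For $x=(-25,-25)$ and $h=(24,-24)$ we have

$$f'(x)-f'(x+h)=3(-2,1),\qquad f'(x)-f'(x-h)=3(1,-2).$$

So $g_\pm$ are three times the functions in (7), and $(x,h,y)$ is a trap.

For $x'$ near $x$, the first projection is $x+h+\tau d$, where $d=(1,2)$ and $\langle f'(x+h+\tau d)-f'(x'),d\rangle=0$. Implicit differentiation gives $\nabla\tau(x)=\frac7{55}d$. By symmetry, the derivative at $x$ of the iteration map is

$$\frac7{110}\begin{pmatrix}5&4\\4&5\end{pmatrix},$$

with eigenvalues $63/110$ and $7/110$. Hence, from an open set of initial points, the OBPM converges linearly to a point which violates both constraints.

**2.5.** We shall need the following consequence of the absence of traps with distant solutions.

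**Lemma.** *Suppose that, for every $t>0$, we have $tv\in U$ and there is no trap $(x,h,tv)$. Then $\psi:=\langle f'(\cdot),v\rangle$ is quasiconcave on $U$.*

**Proof.** As $t\to\infty$, we have $A_\pm(x,h,tv)=t[\psi(x\pm h)-\psi(x)]+O(1)$. Hence $\psi(x)\ge\min\{\psi(x+h),\psi(x-h)\}$. The sets $\{\psi\ge c\}$ are thus midpoint convex and closed in $U$, so they are convex. □

## 3. The Mixing Inequality and Convergence of the Algorithm

**3.1.** We first relate (M) to the functions (5).

**Lemma.** *For a kernel $f$ the following conditions are equivalent:*

(i) *$f$ satisfies* (M);

(ii) *$z\mapsto f(z)-f(y+\theta(z-y))$ is convex on $U$ for all $y\in U$ and $\theta\in(0,1)$;*

(iii) *$\Phi_y$ is convex on $U$ for all $y\in U$.*

**Proof.** The Bregman distance of the function in (ii) is the right side of (M) minus the left side. This proves (i)⇔(ii). Dividing that function by $1-\theta$ and letting $\theta\nearrow1$ gives (ii)⇒(iii). The converse follows from

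$$f(z)-f(y+\theta(z-y))=\int_\theta^1\Phi_y(y+s(z-y))\,\frac{ds}{s}.\qquad\square$$

By (5), condition (M) asks for convexity of $D_f(y,\cdot)+f$ in place of convexity of $D_f(y,\cdot)$. For $f$ of class $C^3$ it reads

$$f'''(z)[h,h,y-z]\le2f''(z)[h,h],$$

whereas convexity of $D_f(y,\cdot)$ is the same inequality with $1$ in place of $2$.

**3.2.** Sequential consistency and boundedness of level sets are usually imposed as separate hypotheses. Under (M), both follow on $U$ from total convexity at a single point.

**Lemma.** *Let the kernel $f$ satisfy* (M) *and be totally convex at some $x_0\in U$. Then:*

(i) *$\inf_{b\in E}\nu_f(b,t)>0$ for every bounded $E\subset U$ and every $t>0$;*

(ii) *for $y\in U$ and $\alpha>0$, the set $\{z\in U:D_f(y,z)\le\alpha\}$ and its image under $f'$ are bounded.*

**Proof.** (i) Let $B(x_0,R)\subset U$ and $E\subset B(x_0,M)$ with $R,M>0$, and put $\theta=R/(R+M)$. For $b\in E$, the point $y=x_0+\frac RM(x_0-b)$ lies in $U$, and $(1-\theta)y+\theta b=x_0$. If $a\in\operatorname{dom}f$ and $\|a-b\|=t$, then $m=\frac12(a+b)\in U$, and (M) gives

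$$D_f(a,b)\ge D_f(m,b)\ge D_f(x_0+\theta(m-b),x_0)\ge\nu_f(x_0,\theta t/2).$$

(ii) Choose $\eta>0$ such that $B(y,2\eta)\subset U$ and $f$ is bounded on this ball. By (i),

$$\gamma:=\inf_{\|e\|=1}D_f(y+\eta e,\,y+2\eta e)>0.$$

Let $z=y+te\in U$ with $\|e\|=1$ and $t\ge2^n\eta$, and put $p_j=y+2^j\eta e$. By (M), $D_f(p_j,p_{j+1})\ge D_f(p_0,p_1)\ge\gamma$ for $0\le j<n$. By (1) and monotonicity of $f'$, we have $D_f(a,c)\ge D_f(a,b)+D_f(b,c)$ when $b\in[a,c]\subset U$. Hence $D_f(y,z)\ge n\gamma$, and the set is bounded. Finally, for $\|v\|\le\eta$ the subgradient inequality gives

$$\langle f'(z),v\rangle\le f(y+v)-f(y)+D_f(y,z),$$

which bounds $\|f'(z)\|$. □

**3.3.** The next estimate replaces the application of Jensen's inequality to $D_f(y,\cdot)$. Its second term is what controls the individual projections.

**Proposition.** *Let $X$ be separable and let $f$ be as in Lemma 3.2. Let $x\in U$ and $B(y,R)\subset U$, and let $z:\Omega\to U$ be measurable with*

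$$\langle f'(z(\omega))-f'(x),\,y-z(\omega)\rangle\ge0\quad\text{a.e.} \tag{8}$$

*Then $\bar z=\int z\,d\rho$ exists and belongs to $U$, and for every $M>\|\bar z-y\|$,*

$$D_f(y,\bar z)+\frac R{R+M}\int_\Omega D_f(z,x)\,d\rho\le D_f(y,x). \tag{9}$$

**Proof.** By (1) and (8), $D_f(y,z)+D_f(z,x)\le D_f(y,x)$ almost everywhere. With Lemma 3.2, this shows that $z$, $f'(z)$ and $f(z)$ are essentially bounded, so all the integrals below exist. If $\bar z\notin U$, some $\xi\in X^*$ has $\langle\xi,u\rangle<\langle\xi,\bar z\rangle$ for all $u\in U$, and integration gives a contradiction.

Put $G_w(u)=\langle f'(u)-f'(x),u-w\rangle$. This expression is affine in $w$. For $w\in U$ it is continuous and convex in $u$, by Lemma 3.1. Let $\theta=R/(R+M)$ and $w=y+\frac RM(y-\bar z)\in U$. Then $y=\theta\bar z+(1-\theta)w$, so $G_y=\theta G_{\bar z}+(1-\theta)G_w$. Using (8), Jensen's inequality for $G_w$, and $G_{\bar z}(\bar z)=0$, we get

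$$0\ge\int G_y(z)\,d\rho\ge\theta\int G_{\bar z}(z)\,d\rho+G_y(\bar z). \tag{10}$$

Since $z-\bar z$ has mean zero,

$$\int G_{\bar z}(z)\,d\rho=\int\langle f'(z)-f'(\bar z),z-\bar z\rangle\,d\rho\ge\int D_f(z,\bar z)\,d\rho .$$

By (1), $G_y(\bar z)=D_f(y,\bar z)+D_f(\bar z,x)-D_f(y,x)$. Thus (10) yields

$$D_f(y,\bar z)+D_f(\bar z,x)+\theta\int D_f(z,\bar z)\,d\rho\le D_f(y,x).$$

Integrating (1) gives the familiar identity (cf. [1])

$$\int D_f(z,x)\,d\rho=\int D_f(z,\bar z)\,d\rho+D_f(\bar z,x). \tag{11}$$

Since $\theta<1$, inequality (9) follows. □

**3.4.** We can now prove convergence.

**Theorem.** *Let $X$ be separable and reflexive. Let $f$ be an essentially smooth kernel which satisfies* (M) *and is totally convex at some point of $U$. Suppose that* (3) *has a solution $y\in U$. Then, for every $x^0\in U$, the sequence* (4) *is well defined, lies in $U$, and has the following properties:*

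(i) *it is bounded, and $D_f(y,x^k)$ is nonincreasing;*

(ii) *$\|x^{k+1}-x^k\|\to0$, and $\max\{0,g(\omega,x^k)\}\to0$ for almost all $\omega$;*

(iii) *each of its weak accumulation points solves* (3);

(iv) *if $\dim X<\infty$, it converges to a solution of* (3) *lying in $U$.*

*In particular, $f$ is reliable.*

**Proof.** Fix $x\in U$, and let $H=\{u:\langle a,u\rangle\le\beta\}$, with $a\ne0$, contain $y$. By Lemma 3.2(i) and (2), $D_f(\cdot,x)$ is coercive, so it has a minimizer $z$ on $H$. As $f$ is continuous at $y$, the subdifferential sum rule gives $\xi\in\partial f(z)$ with $\langle\xi-f'(x),u-z\rangle\ge0$ for all $u\in H$. Hence $z\in U$, the minimizer is unique, and it satisfies the inequality in (8).

Let $(a_n,\beta_n)\to(a,\beta)$, where the corresponding half-spaces $H_n$ also contain $y$, and let $p_n$ be the minimizer on $H_n$. The sequence $p_n$ is bounded, because $D_f(p_n,x)\le D_f(y,x)$. Since $\operatorname{dist}(z,H_n)\to0$, we have $\limsup D_f(p_n,x)\le D_f(z,x)$. Every weak accumulation point of $p_n$ lies in $H$ and therefore equals $z$. So the minimizer depends norm-to-weakly continuously on $(a,\beta)$.

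Discard the null set on which $g(\omega,y)>0$. If $\Gamma_k(\omega)=0$, then $g(\omega,x^k)\le0$ and $z_k(\omega)=x^k$. Otherwise the constraint set in (4) is a half-space containing $y$. By Pettis' theorem, $z_k$ is measurable. Proposition 3.3 now shows inductively that $x^{k+1}\in U$ and $D_f(y,x^{k+1})\le D_f(y,x^k)$. Lemma 3.2(ii) completes the proof of (i).

Take $B(y,R)\subset U$ and $M>\sup_k\|x^k-y\|$. Summing (9) gives

$$\sum_{k=0}^\infty\int_\Omega D_f(z_k,x^k)\,d\rho\le\Big(1+\frac MR\Big)D_f(y,x^0).$$

Thus $D_f(z_k(\omega),x^k)\to0$ almost everywhere, and $D_f(x^{k+1},x^k)\to0$ by (11). Lemma 3.2(i) and (2) imply that $\|z_k(\omega)-x^k\|\to0$ almost everywhere and that $\|x^{k+1}-x^k\|\to0$. For each $\omega$ the sequence $\Gamma_k(\omega)$ is bounded, and

$$g(\omega,x^k)\le\|\Gamma_k(\omega)\|\,\|z_k(\omega)-x^k\|.$$

This proves (ii). Weak lower semicontinuity of $g(\omega,\cdot)$ gives (iii).

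In finite dimension, Lemma 3.2(ii) provides a subsequence of $(x^k,f'(x^k))$ converging to some $(\bar x,\xi)$. Then $\xi\in\partial f(\bar x)$, so $\bar x$ is a solution in $U$. By (i), $D_f(\bar x,x^k)$ is nonincreasing, and it tends to zero along the subsequence. Lemma 3.2(i) and (2) give $x^k\to\bar x$. □

**3.5.** For the converse, define

$$f^{[n]}(x_1,\dots,x_n)=\sum_{i=1}^nf(x_i)\ \text{ on }X^n,\qquad \hat f(x,t)=f(x)+\tfrac12t^2\ \text{ on }X\times\mathbb R.$$

**Theorem.** *Let $X$ be separable and reflexive, and let $f$ be an essentially smooth kernel which is totally convex at some point of $U$. The following conditions are equivalent:*

(i) *$f$ satisfies* (M);

(ii) *$f^{[n]}$ is reliable for every $n\ge1$;*

(iii) *$f^{[n]}$ has no trap for some $n\ge2$;*

(iv) *$\hat f$ is reliable;*

(v) *$\hat f$ has no trap.*

**Proof.** Under (i), the kernels $f^{[n]}$ and $\hat f$ satisfy the hypotheses of Theorem 3.4, so (ii) and (iv) hold. Lemma 2.3 gives (ii)⇒(iii) and (iv)⇒(v).

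Suppose that (i) fails. By Lemma 3.1, one of the continuous functions $\Phi_y$ is not midpoint convex. By (6), there is a triple $(x,h,y)$ with $A_++A_->0$. For $f^{[n]}$, both quantities attached to the triple

$$\big((x,\dots,x),\ (h,-h,0,\dots,0),\ (y,\dots,y)\big)$$

equal $A_++A_-$. So (iii) fails. For $\hat f$, the quantities attached to $((x,0),(h,\varepsilon),(y,s))$ are $A_\pm\pm\varepsilon s-\varepsilon^2$. With $s=(A_--A_+)/(2\varepsilon)$, both equal $\frac12(A_++A_-)-\varepsilon^2$, which is positive for small $\varepsilon>0$. So (v) fails. □

The additional variables cannot simply be omitted. On the real line, Bregman projections onto half-lines are nearest points, so $f(s)=s^4$ is reliable although it violates (M). We do not characterize reliability of every individual kernel in higher dimension. The next three subsections and Theorem 4.4 do so for the usual classes.

**3.6.** We begin with separable kernels.

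**Corollary.** *Let $\phi$ be an essentially smooth kernel on $\mathbb R$, of class $C^2$ on $U=(a,b)$, and let $n\ge2$. Then $\sum_{i=1}^n\phi(x_i)$ is reliable if and only if $(s-a)^2\phi''(s)$ is nondecreasing and $(b-s)^2\phi''(s)$ is nonincreasing. Here the factor belonging to an infinite endpoint is replaced by $1$.*

**Proof.** Condition (ii) of Lemma 3.1 reads $\theta^2\phi''(y+\theta(s-y))\le\phi''(s)$. It says that, for every $y\in U$, the function $(s-y)^2\phi''(s)$ is nondecreasing on $(y,b)$ and nonincreasing on $(a,y)$. Let $y$ tend to an endpoint, after division by $y^2$ if that endpoint is infinite. This gives the stated conditions. Conversely, multiply the first stated function by $((s-y)/(s-a))^2$, or by $(s-y)^2$ if $a=-\infty$. Either factor increases on $(y,b)$. The interval $(a,y)$ is treated symmetrically. Now apply Theorem 3.5. □

The kernels with $\phi''(s)=s^{\beta-2}$ on $(0,\infty)$ are essentially smooth for $\beta\le1$. Their sums are reliable exactly when $0\le\beta\le1$, so the Burg entropy ($\beta=0$) is the last reliable member of this family. The second derivative of $D_\phi(y,\cdot)$ is $s^{\beta-3}[(\beta-1)s+(2-\beta)y]$. Hence the classical hypothesis covers only $\beta=1$.

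**3.7.** For logarithmically homogeneous kernels we obtain the property which Nesterov and Tunçel [15] call *negative curvature* in the theory of interior point methods.

**Corollary.** *Let $f$ be an essentially smooth kernel on a finite dimensional space. Suppose that $U$ is a cone and that, for some $\vartheta>0$, we have $f(tz)=f(z)-\vartheta\log t$ for all $z\in U$ and $t>0$. Then reliability of $f$ and condition* (M) *are each equivalent to concavity of $\langle f'(\cdot),y\rangle$ on $U$ for all $y\in U$.*

**Proof.** Fix $y\in U$ and put $p=-\langle f'(\cdot),y\rangle$. Since $\langle f'(z),z\rangle=-\vartheta$, we have $\Phi_y=p-\vartheta$. By Lemma 3.1 and Theorem 3.4, it remains to show that $p$ is convex when $f$ is reliable. As $t\to\infty$,

$$f(z)-tp(z)\le f(z+ty)=f(y+z/t)-\vartheta\log t\to-\infty,$$

so $p>0$. By Lemmas 2.3 and 2.5, $1/p$ is quasiconcave. It is also positive and positively homogeneous of degree one, and hence concave. Therefore $p$ is convex. □

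Güler [10] proved this concavity for $f=-\log P$ on the hyperbolicity cone of a hyperbolic polynomial $P$. All these barriers, on cones containing no line, are therefore reliable; $-\log\det$ is one of them. None satisfies the classical hypothesis, since $D_f(y,ty)=\vartheta(\log t+t^{-1}-1)$ is not convex in $t$.

An infinite dimensional example is $f(z)=-\log(1-\|z\|^2)$ on the open unit ball of a separable Hilbert space. For $\|y\|=1$,

$$\langle f'(z),z-y\rangle=\frac{\|z-y\|^2}{1-\|z\|^2}-1,$$

which is convex in $z$. The left side is affine in $y$, so it is convex in $z$ for $\|y\|<1$ as well. Since $D_f(z,0)\ge\|z\|^2$, Theorem 3.4 applies.

**3.8.** Let $\phi$ be an essentially smooth kernel on $\mathbb R$ with $U=(0,\infty)$. Then $f_m(Z)=\operatorname{tr}\phi(Z)$ is an essentially smooth kernel on the Hermitian $m\times m$ matrices, and $f_m'(Z)=\phi'(Z)$ for positive definite $Z$ (see [13]).

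**Corollary.** *The kernels $f_m$ are reliable for all $m$ if and only if $\phi'$ is operator monotone on $(0,\infty)$.*

**Proof.** Here $\Phi_Y(Z)=\operatorname{tr}(Z\phi'(Z))-\operatorname{tr}(Y\phi'(Z))$. Suppose that all $f_m$ are reliable. The restriction of $f_{2m}$ to block diagonal matrices is $f_m^{[2]}$, which therefore has no trap. By Theorem 3.5, $\Phi_{tY}$ is convex for all $Y\succ0$ and $t>0$. Letting $t\to\infty$ shows that $\phi'$ is operator concave. If $0\prec Z\prec W$ and $\lambda<1$ is close to $1$, then $C=\frac\lambda{1-\lambda}(W-Z)\succeq I$, and

$$\phi'(\lambda W)\succeq\lambda\phi'(Z)+(1-\lambda)\phi'(C)\succeq\lambda\phi'(Z)+(1-\lambda)\phi'(1)I.$$

Letting $\lambda\nearrow1$ proves operator monotonicity.

Conversely, by Löwner's theorem [3, Chapter V], an operator monotone $\phi'$ has the form

$$\phi'(s)=\alpha+\beta s+\int_{[0,\infty)}\Big(\frac\lambda{1+\lambda^2}-\frac1{s+\lambda}\Big)d\mu(\lambda)$$

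with $\beta\ge0$ and a nonnegative measure $\mu$. This formula shows that $\phi'$ is operator concave and that $s\phi'(s)$ is convex. Hence $\Phi_Y$ is convex, and Theorem 3.4 applies. □

## 4. Reliable Kernels and Hilbert Spaces

**4.1.** In this section neither reflexivity nor essential smoothness is assumed. Let $e$ be a unit vector. If $p,q\in U$ and $q-p$ is a positive multiple of $e$, put

$$\sigma(p,q)=\frac{f'(q)-f'(p)}{\langle f'(q)-f'(p),e\rangle}\in X^*.$$

This functional equals $1$ at $e$, so its norm is at least $1$. In the absence of traps, its norm grows little when a short segment is bisected.

**Lemma.** *Suppose that $B(c,R)\subset U$ contains no trap, and let $0<\tau\le R/2$. Put $\sigma=\sigma(c-\tau e,c+\tau e)$, $\sigma_-=\sigma(c-\tau e,c)$ and $\sigma_+=\sigma(c,c+\tau e)$. Then*

$$\|\sigma_\pm\|\le(1+8\tau/R)\,\|\sigma\|.$$

**Proof.** The functional $\sigma$ is a convex combination of $\sigma_-$ and $\sigma_+$. So it suffices to prove that $\|\sigma_+-\sigma_-\|\le8\tau\|\sigma\|/R$. Let $w$ be a unit vector with $\delta:=\langle\sigma_+-\sigma_-,w\rangle>0$, and put

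$$v=w-\tfrac12\langle\sigma_++\sigma_-,w\rangle e.$$

Then $\langle\sigma_\pm,v\rangle=\pm\delta/2$. Since $\langle\sigma,w\rangle$ lies between the two numbers $\langle\sigma_\pm,w\rangle$,

$$0<\|v\|\le1+\|\sigma\|+\delta/2\le2\|\sigma\|+\delta/2.$$

For $y=c+Rv/\|v\|$, both numbers $A_\pm(c,\tau e,y)$ are positive multiples of $R\delta/(2\|v\|)-\tau$. As there is no trap,

$$R\delta\le2\tau\|v\|\le4\tau\|\sigma\|+\tau\delta.$$

Since $\tau\le R/2$, we get $\delta\le8\tau\|\sigma\|/R$. □

**4.2.** The following result answers question 2).

**Theorem.** *Let $f$ be a kernel on a Banach space $X$, totally convex at $x_0\in U$. If some neighborhood of $x_0$ contains no trap, then $X$ is isomorphic to a Hilbert space.*

**Proof.** We may assume that $X\neq\{0\}$. Choose $R,L>0$ such that $B(x_0,3R)\subset U$ contains no trap and $\|f'\|\le L$ on this ball. Put $\nu=\nu_f(x_0,R/2)$ and $\eta=\min\{R,\nu/(4L)\}$. For $x\in B(x_0,\eta)$ and $\|e\|=1$,

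$$\tfrac R2\big\langle f'(x+\tfrac R2e)-f'(x-\tfrac R2e),e\big\rangle\ge f(x+\tfrac R2e)+f(x-\tfrac R2e)-2f(x)\ge2\nu-4L\eta\ge\nu.$$

Hence $\|\sigma(x-\frac R2e,x+\frac R2e)\|\le LR/\nu$. Apply Lemma 4.1 with $\tau=R/2,R/4,\dots$ to reach the segments $[x,x+2^{-j}Re]$. Since $\prod_{j\ge1}(1+8\cdot2^{-j})\le\exp(8)$, the constant $K=\exp(8)LR/\nu\ge1$ satisfies

$$\|f'(x+te)-f'(x)\|\le K\langle f'(x+te)-f'(x),e\rangle \tag{12}$$

for all $x\in B(x_0,\eta)$, $\|e\|=1$ and $t=2^{-j}R$, $j\ge1$. This is an inequality of the $\delta$-monotone type studied by Kovalev [12]. It is useful here because it survives convolution.

Let $E\ne\{0\}$ be a finite dimensional subspace of $X$. Let $\chi$ be a smooth probability density on $E$ supported in $B(0,\eta/2)$. The function

$$F(u)=\int_Ef(x_0+u-w)\chi(w)\,dw,\qquad u\in E,\ \|u\|<\eta/2,$$

is smooth and strictly convex. So at some point $u_0$ the positive semidefinite form $Q=F''(u_0)$ is nonzero. Take $e\in E$ and $x=x_0+u_0-w$ in (12), integrate against $\chi$, divide by $t$, and let $j\to\infty$. By homogeneity, we obtain

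$$\|a\|\,|Q(a,b)|\le K\,Q(a,a)\qquad\text{for all }a,b\in E\text{ with }\|b\|=1. \tag{13}$$

Rescale $Q$ so that the maximum of $Q(u,u)$ on the unit sphere of $E$ is $1$, attained at $b$. Put $s=1/(8K)$, and suppose that a unit vector $u\in E$ has $Q(u,u)\le s^2$. Changing its sign if necessary, we may assume that $Q(u,b)\ge0$. Then $a=u+sb$ satisfies

$$\|a\|\ge1-s,\qquad Q(a,b)\ge s,\qquad Q(a,a)\le4s^2.$$

Now (13) gives $(1-s)s\le4Ks^2=s/2$, which is false because $s\le1/8$.

Thus every finite dimensional $E$ carries an inner product $Q_E$ with

$$s^2\|u\|^2\le Q_E(u,u)\le\|u\|^2,$$

where $s$ does not depend on $E$. Take the pointwise limit of $Q_E$ along an ultrafilter refining the order filter on these subspaces. The limit is an inner product on $X$ with the same bounds. □

Together with Lemma 2.3 and Theorem 3.4, this shows that *a separable Banach space carries a reliable kernel with a point of total convexity in $U$ if and only if it is isomorphic to a Hilbert space.* By (5) and (6), the theorem also applies whenever $f$ is totally convex at a point of $U$ and $D_f(y,\cdot)$ is convex for all $y\in U$. Total convexity cannot be omitted from the theorem: $\sum x_i^2$ is a kernel on $\ell^1$ without traps.

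**4.3.** Kernels which are finite everywhere are more rigid still.

**Lemma.** *Let $U=X$ and $v\ne0$, and suppose that there is no trap $(x,h,tv)$ with $t\ne0$. Then there is a closed subspace $Y$ with $X=Y\oplus\mathbb Rv$ such that $\psi=\langle f'(\cdot),v\rangle$ is constant on each translate of $Y$, and*

$$f(u+tv)=f(u)+f(tv)-f(0),\qquad u\in Y,\ t\in\mathbb R.$$

**Proof.** The function $\psi$ is continuous and strictly increasing in the direction $v$. Let $c$ be one of its values. By Lemma 2.5, applied to $\pm v$, the nonempty open sets $\{\psi>c\}$ and $\{\psi<c\}$ are convex. So they lie in opposite open half-spaces of a closed hyperplane $H$, and $\psi=c$ on $H$. Conversely, if $\psi(x)=c$, then $x\pm\varepsilon v$ lie on opposite sides of $H$ for all $\varepsilon>0$, so $x\in H$.

The level sets of $\psi$ are therefore disjoint closed hyperplanes. Hence they are translates of one subspace $Y$, and $v\notin Y$. For $u\in Y$,

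$$f(u+tv)-f(u)=\int_0^t\psi(u+sv)\,ds=\int_0^t\psi(sv)\,ds=f(tv)-f(0).\qquad\square$$

**4.4.** Applying the lemma in two directions determines $f$.

**Theorem.** *Let $\dim X\ge2$. A kernel with $U=X$ has no trap if and only if it is the sum of a continuous quadratic form and a continuous affine function.*

**Proof.** For such a sum each $\Phi_y$ is convex, so there is no trap. Conversely, suppose that there is no trap, and restrict $f$ to a two dimensional subspace. By Lemma 4.3, in suitable linear coordinates $f=\phi_1(s_1)+\phi_2(s_2)$. The same lemma, with $v=(1,1)$, gives

$$\phi_1'(s_1)+\phi_2'(s_2)=\gamma(\alpha s_1+\beta s_2)$$

for a continuous function $\gamma$. Here $\alpha\beta\ne0$, because both $\phi_i'$ are strictly increasing. It follows that $\gamma(s+t)+\gamma(0)=\gamma(s)+\gamma(t)$ for all $s,t$. Thus $\gamma$, $\phi_1'$ and $\phi_2'$ are affine.

Consequently, the continuous function $D_f(\cdot,0)$ satisfies the parallelogram identity on every two dimensional subspace. Hence it is a quadratic form on $X$. □

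**4.5.** We turn to question 3). Let $f=\|\cdot\|^r$ with $r>1$, and write $J_r=f'$. The hypothesis of [7, Theorem 4.4] is convexity, for some solution $x^*$, of

$$\varphi(x^*,z)=(r-1)\|z\|^r-\langle J_rz,x^*\rangle=D_f(x^*,z)-\|x^*\|^r$$

as a function of $z$.

**Theorem.** *Let $X$ be smooth and strictly convex with $\dim X\ge2$, and let $x^*\in X$. The following conditions are equivalent:*

(i) *$\|\cdot\|^r$ has no trap $(x,h,x^*)$;*

(ii) *$\varphi(x^*,\cdot)$ is convex on $X$;*

(iii) *either $x^*=0$, or $r=2$ and $X=Y\oplus\mathbb Rx^*$ for a closed subspace $Y$ such that $\|u+tx^*\|^2=\|u\|^2+t^2\|x^*\|^2$ for all $u\in Y$ and $t\in\mathbb R$.*

**Proof.** Under (iii) the function $\langle J_r(\cdot),x^*\rangle$ is linear, so (ii) holds. Under (ii) the function $\Phi_{x^*}=\varphi(x^*,\cdot)+f$ is convex, so (i) follows from (6).

Assume (i), with $x^*\ne0$. Since $A_\pm(tx,th,ty)=|t|^rA_\pm(x,h,y)$, there is no trap $(x,h,tx^*)$ with $t\ne0$. Lemma 4.3 gives $X=Y\oplus\mathbb Rx^*$ with

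$$\|u+tx^*\|^r=\|u\|^r+|t|^r\|x^*\|^r.$$

It remains to prove that $r=2$. On the plane with basis $x^*/\|x^*\|$ and a unit vector of $Y$, we have $f=\phi(s_1)+\phi(s_2)$, where $\phi(s)=|s|^r$.

Suppose that $r\ne2$. The functions $\phi'(s)(s-t)=r|s|^r-t\phi'(s)$ cannot be convex in $s$ for all $t\ne0$, since letting $t\to\pm\infty$ would make $\phi'$ affine. By (6), there is a triple $(x_1,h_1,t)$ for $\phi$, with $t\ne0$, such that $A_++A_->0$. Define $\beta$ by $r(r-1)\beta=\frac12(A_+-A_-)$. For large $N$, consider in the plane the triple

$$\big((x_1,N),\ (h_1,\beta N^{1-r}),\ (t,0)\big).$$

The two quantities attached to it are

$$A_\pm-rN^r\big[(1\pm\beta N^{-r})^{r-1}-1\big](1\pm\beta N^{-r}).$$

As $N\to\infty$, they tend to $A_\pm\mp r(r-1)\beta=\frac12(A_++A_-)>0$. We have found a trap whose third component is a nonzero multiple of $x^*$, a contradiction. □

**4.6.** Theorem 4.5 and Lemma 2.3 show that, in dimension at least two, the convexity hypothesis of [7, Theorem 4.4] is the exact condition on $x^*$. If it fails, then $x^*$ strictly satisfies two linear inequalities for which the OBPM has an infeasible fixed point.

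They also show that case (iii) of that theorem needs correction. If $1<p<2$ and $r=p$, such a pair of inequalities exists for every nonzero $x^*$ in $L^p$ or $W^{m,p}$, nonnegative or not. Subsection 2.4 gives an explicit instance. For $x^*\ge0$ in $L^p$, the function $\varphi(x^*,\cdot)$ is convex on the nonnegative cone, but the algorithm is not confined to that cone. The conditional statement of the theorem and its cases (i) and (ii) are not affected.
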